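\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,dsfont}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\1}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bs}{\hat\beta_n^*}
\newcommand{\Ls}{\Lambda_n^*}

\begin{document}
\setlength\parindent{0pt}
\setlength\parskip{4pt}
\centerline{{\Large Bootstrap moments of the standard estimators in the Cox model}}

\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

The partial likelihood estimator and the Breslow estimator are known to have bounded moments once an event of vanishing probability is removed. A bootstrap standard error is a moment from which nothing is removed, except the resamples on which the estimator is undefined. We determine when such moments are consistent, for bounded continuous covariates and an unrestricted parameter space. For the regression coefficient they always are. For the Breslow estimator, the moments of Efron's bootstrap diverge at every order, time and covariate value. Their Monte Carlo approximation passes from consistency to divergence at $\rho^{-n}$ resamples, where $\rho$ is given by a halfspace depth. The Bayesian bootstrap has consistent moments at covariate values inside the support and, if the covariate density is bounded away from zero, infinite moments outside it. With one covariate, the tail index of the hazard ratio under this bootstrap has a Weibull limit law, with a phase transition at densities that vanish linearly at the edge of their support.

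\vskip 4mm
\noindent 1. INTRODUCTION

Let $(T_i,\Delta_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(T,\Delta,Z)$, where $T=\min(X,C)$, $\Delta=\1_{\{X\le C\}}$ and $Z\in\R^d$. Given $Z=z$, the failure time $X$ is independent of the censoring time $C$ and follows the model of Cox (1972), with cumulative hazard
\[
\Lambda(t|z)=e^{\beta_0'z}\int_0^t\lambda_0(s)\,\dd s .
\]
The following conditions are in force throughout the paper.
\begin{itemize}
\item[(B1)] For some $\tau\in(0,\infty)$ we have $C\le\tau$ and $\inf_z\p(C=\tau\,|\,Z=z)>0$, and $\lambda_0$ is continuous and positive on $[0,\tau]$.
\item[(B2)] $Z$ has a bounded density $f$ whose support $\cZ$ is compact and convex, and $f$ is bounded away from zero on compact subsets of the interior of $\cZ$.
\end{itemize}
We call a subject with $\Delta=1$ a \emph{failure}, and a subject with $T=\tau$ and $\Delta=0$ a \emph{survivor}. The subdensity of $(T,Z)$ for failures and that of $Z$ for survivors both lie between positive multiples of $f$. The conditions imply (A1)--(A4) of Durot and Musta (2019), so none of the divergences below is caused by heavy tails or by risk sets that run out.

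Let $R_i=\{j:T_j\ge T_i\}$. For weights $w_1,\dots,w_n\ge0$, the negative weighted log partial likelihood is, up to an additive constant,
\begin{equation}\label{eq:Q}
Q(\beta)=\sum_{i=1}^n w_i\Delta_i\log\sum_{j\in R_i}\frac{w_j}{w_i}\,e^{\beta'(Z_j-Z_i)} .
\end{equation}
Terms with $w_i=0$ are omitted here and below. We write $\bs$ for the minimizer of $Q$ over $\R^d$, and
\begin{equation}\label{eq:Breslow}
\Ls(t|z)=\sum_{i:\,T_i\le t}\frac{w_i\Delta_i}{\sum_{j\in R_i}w_j\exp\{(\bs)'(Z_j-z)\}}
\end{equation}
for the weighted Breslow estimator. The baseline hazard corresponds to $z=0$. Unit weights give the usual estimators $\hat\beta_n$ and $\Lambda_n(t|z)$.

In the bootstrap of Efron (1979), $w$ is multinomial with $n$ trials and equal probabilities; repeated subjects are thus handled by Breslow's rule for ties. In the Bayesian bootstrap of Rubin (1981), $w_i=\xi_i/\bar\xi$, with independent standard exponential variables $\xi_i$ and their average $\bar\xi$. The estimators do not change when the weights are rescaled. We write $\p^*$ and $\E^*$ for probability and expectation given the data, and $E_n^*$ for the event that $Q$ has a unique minimizer. Outside $E_n^*$ we set $\bs=\hat\beta_n$ and $\Ls=\Lambda_n$. Since $\p^*(E_n^*)\to1$, discarding these resamples would lead to the same results.

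Durot and Musta (2019) bound all moments of $n^{1/2}|\hat\beta_n-\beta_0|$ and of $n^{1/2}\sup_t|\Lambda_n(t|0)-\Lambda(t|0)|$ on events whose probabilities tend to one. Such events do no harm when the aim is a limit in distribution. In resampling, however, the moments themselves are computed and reported. We therefore ask whether the two bounds hold for the bootstrap with no exceptional event other than non-existence of the estimator.

The closest earlier result is due to Cheng (2015), who builds on Nishiyama (2010) and Kato (2011). He proves consistency of the bootstrap moments of the Euclidean parameter in semiparametric M-estimation, under global conditions on the criterion. In his application to the Cox model, the cumulative hazard is constrained to lie below a fixed constant, and its moments are not studied. Schemet and Friedrich-Welz (2026) treat bootstrap variances of debiased regression coefficients after variable selection. Loughin (1998) discusses resamples on which the Cox estimator is infinite; here the difficulty comes from resamples on which it is finite. That a bootstrap variance may fail while the bootstrap distribution is consistent goes back to Ghosh, Parr, Singh and Babu (1984), for the median of a very heavy-tailed law. See also Shao (1992) on truncation as a remedy, and Hahn and Liao (2021). We know of no earlier result on the bootstrap moments of the unconstrained Breslow estimator or of the hazard ratio.

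\vskip 3mm
\noindent 2. MAIN RESULTS

Fix $t\in(0,\tau]$ and $z\in\R^d$, and put
\[
V_n^*=n^{1/2}\sup_{s\le t}|\Ls(s|z)-\Lambda_n(s|z)| .
\]
Let $W$ and $V$ denote the limits in distribution of $n^{1/2}(\hat\beta_n-\beta_0)$ and $n^{1/2}\sup_{s\le t}|\Lambda_n(s|z)-\Lambda(s|z)|$; see Andersen and Gill (1982). They are a Gaussian vector and the supremum norm of a Gaussian process, and have moments of all orders. The statements and proofs remain valid if each supremum is replaced by the value at $s=t$.

For the regression coefficient, neither an exceptional event nor a constraint on the parameters is needed.

\begin{theo}\label{th:beta}
For both bootstrap schemes and every $p>0$,
\[
\E^*\big[n^{p/2}|\bs-\hat\beta_n|^p\big]\to\E|W|^p\quad\text{in probability}.
\]
\end{theo}

The Breslow estimator behaves differently. Define
\[
\rho=\rho(t,z)=\p(\Delta=0)-\inf_{|u|=1}\p(\Delta=0,\ T\ge t,\ u'Z\ge u'z)\in(0,1).
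\]
The infimum is the halfspace depth (Tukey (1975)) of $z$ among the censored subjects who are still at risk at time $t$.

\begin{theo}\label{th:efron}
Consider Efron's bootstrap, and let $p>0$.
\begin{itemize}
\item[(i)] For every $a<2$, $\p\big(\E^*[(V_n^*)^p]\ge\exp(n^a)\big)\to1$.
\item[(ii)] Let $M_n$ be the average of $(V_n^*)^p$ over $B_n\to\infty$ independent resamples. Then, in probability,
\[
M_n\to\begin{cases}\E[V^p]&\text{if }\ \limsup n^{-1}\log B_n<\log(1/\rho),\\[2pt]
\infty&\text{if }\ \liminf n^{-1}\log B_n>\log(1/\rho).\end{cases}
\]
\end{itemize}
\end{theo}

Thus the customary bootstrap standard error of the Breslow estimator is valid, but only because the simulation is stopped long before it approaches the quantity it approximates. The threshold does not depend on $p$. It is lowest when $z$ is not interior to $\cZ$. In that case $\rho=\p(\Delta=0)$, and for rare failures $n\log(1/\rho)$ is close to the expected number of failures.

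The Bayesian bootstrap gives every subject a positive weight, so that $\bs$ exists whenever $\hat\beta_n$ does. This restores the moments inside the support. Outside it, they may not even be finite. For $Y\geq 0$, define the tail index $\iota(Y)=\sup\{p\ge0:\E^*[Y^p]<\infty\}$, which is a function of the data.

\begin{theo}\label{th:bayes}
Consider the Bayesian bootstrap.
\begin{itemize}
\item[(i)] If $z$ is interior to $\cZ$, then $\E^*[(V_n^*)^p]\to\E[V^p]$ in probability for every $p>0$.
\item[(ii)] If $z\notin\cZ$ and $f$ is bounded away from zero on $\cZ$, then
\[
\iota\big(\Ls(t|z)\big)=O_p\big(n^{-1/(d(d+2))}\big).
\]
In particular, $\p\big(\E^*[(V_n^*)^p]=\infty\big)\to1$ for every $p>0$.
\end{itemize}
\end{theo}

For the baseline hazard, the answer therefore depends on whether the covariates have been centred. We do not claim that the exponent in (ii) is sharp when $d\ge2$. For $d=1$ it is, and the limit law of the tail index can be found. It is governed by the hazard ratio $\exp(\bs)$.

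\begin{theo}\label{th:weibull}
Consider the Bayesian bootstrap with $d=1$ and $C$ independent of $Z$. Let $b=\max\cZ$, and assume that $f(b-v)\sim f_0v^{\nu-1}$ as $v\downarrow0$, with $f_0>0$ and $\nu\ge1$. Put $q=\p(\Delta=1)$, $S_b(s)=\p(T\ge s\,|\,Z=b)$, $F_b(s)=\p(T\le s,\Delta=1\,|\,Z=b)$ and
\[
\chi=\frac{f_0^2(\nu+1)}{3\nu(2\nu-1)q}\left(\frac{\nu(\nu+1)}{f_0}\right)^{\frac{2\nu-1}{\nu+1}}\int_0^\tau S_b^{\frac{2-\nu}{\nu+1}}\,\dd F_b .
\]
Then $\kappa_n=\iota(\exp\bs)$ satisfies
\begin{equation}\label{eq:weibull}
\p\Big(\kappa_n>y\,n^{\frac{\nu-2}{3\nu}}\Big)\to\exp\Big(-\chi\,y^{\frac{3\nu}{\nu+1}}\Big),\qquad y>0 .
\end{equation}
For $z>b$ we have $(z-b)\,\iota(\Ls(t|z))/\kappa_n\to1$ in probability. If moreover $\nu>2$, then $\E^*[(V_n^*)^p]\to\E[V^p]$ in probability for every $p>0$.
\end{theo}

For a uniform covariate, $\kappa_n$ is of order $n^{-1/3}$, so the bootstrap mean of the hazard ratio is infinite with probability tending to one. At the critical value $\nu=2$, the limit in \eqref{eq:weibull} is $\exp\{-f_0F_b(\tau)y^2/q\}$. For example, take $\beta_0=0$ and $f(y)=(1-|y|)_+$. Then the bootstrap mean of the hazard ratio is finite with probability tending to $1/e$, whatever the baseline hazard and the censoring law.

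The divergences in Theorems \ref{th:efron} and \ref{th:bayes} have a common cause: a failure whose covariate lies just beyond a hyperplane through $d$ survivors. The following deterministic lemma measures its effect. In applying it, we relabel the subjects concerned as $0,1,\dots,d$.

\begin{lemma}\label{le:simplex}
Suppose that subject $0$ fails by time $t$, that subjects $1,\dots,d$ are survivors, and that $0<w_0\le2w_j$ for $j=1,\dots,d$. Suppose that $Z_0$ is interior to the simplex with vertices $z,Z_1,\dots,Z_d$, and let $\gamma$ be its barycentric coordinate at $z$. If $E_n^*$ holds and $\inf Q\le\epsilon w_0$ for some $\epsilon\in(0,1]$, then
\[
\Ls(t|z)\ge e^{-1}(4\epsilon)^{-(1-\gamma)/\gamma}.
\]
\end{lemma}

\vskip 3mm
\noindent 3. PROOFS

Positive constants $c$ and $K$, and those implied by $\lesssim$, may change from line to line and do not depend on $n$. Constants $c_n$ and $K_n$ may depend on the data. ``With high probability'' means on an event determined by the data whose probability tends to one.

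Every term of \eqref{eq:Q} is nonnegative, because $i\in R_i$. When the weights sum to $n$, we also have
\begin{equation}\label{eq:Q0}
\inf Q\le Q(0)\le\sum_iw_i\log(n/w_i)\le n\log n .
\end{equation}
Let $\mathcal V=\{Z_j-Z_i:\ j\in R_i,\ w_i\Delta_iw_j>0\}$. If some $u\ne0$ has $u'v\le0$ for all $v\in\mathcal V$, then $Q$ is nonincreasing in direction $u$. Otherwise $Q$ is coercive and strictly convex. Hence $E_n^*$ holds if and only if the origin is interior to the convex hull of $\mathcal V$, a familiar criterion (see Jacobsen (1989)).

\begin{proof}[Proof of Lemma \ref{le:simplex}]
Write $\beta=\bs$. The term of subject $0$ in $Q(\beta)$ is at most $\epsilon w_0$, so
\[
D:=\sum_{j\in R_0}\frac{w_j}{w_0}e^{\beta'(Z_j-Z_0)}\le e^\epsilon\le1+2\epsilon .
\]
The summand $j=0$ equals one. Therefore $e^{\beta'(Z_j-Z_0)}\le4\epsilon$ for $j=1,\dots,d$. The other barycentric coordinates $\gamma_j>0$ sum to $1-\gamma$ and satisfy $\gamma(z-Z_0)=\sum_j\gamma_j(Z_0-Z_j)$. Thus $e^{\beta'(z-Z_0)}\ge(4\epsilon)^{-(1-\gamma)/\gamma}$. Finally, subject $0$ contributes $e^{\beta'(z-Z_0)}/D$ to \eqref{eq:Breslow}.
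\end{proof}

We need three more lemmas. The first shows that only values beyond every power of $n$ can spoil the moments.

\begin{lemma}\label{le:local}
For both schemes, $\p^*(E_n^*)\to1$ in probability. Let $(Y_n^*,Y)$ be either $(n^{1/2}|\bs-\hat\beta_n|,|W|)$ or $(V_n^*,V)$. For all $p,M>0$,
\[
\E^*\big[(Y_n^*)^p\1_{\{Y_n^*\le n^M\}}\big]\to\E[Y^p]\quad\text{in probability}.
\]
The indicator can be dropped if, for each $p$, there is a $K$ with $\E^*[(Y_n^*)^p]=O_p(n^K)$.
\end{lemma}

\begin{proof}
Let $\F$ consist of the functions $\Delta Z_k$, $\Delta\1_{\{T\le s\}}$ and $\1_{\{T\ge s\}}m(Z)e^{\beta'Z}$, where $Z_k$ is a coordinate of $Z$, $m$ is a monomial of degree at most two, $s\le\tau$ and $|\beta-\beta_0|\le1$. This class is uniformly bounded and has a finite uniform entropy integral. For a probability measure $\mu$ on $[0,\tau]\times\{0,1\}\times\cZ$, let $\Phi_\mu(s;\beta)=\mu(\1_{\{T\ge s\}}e^{\beta'Z})$ and $N_\mu(s)=\mu(\Delta\1_{\{T\le s\}})$. The score, the information and the cumulative hazard at $\beta$ are
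\[
\mu(\Delta Z)-\int\nabla_\beta\log\Phi_\mu\,\dd N_\mu,\qquad
\int\nabla_\beta^2\log\Phi_\mu\,\dd N_\mu,\qquad
e^{\beta'z}\int_0^s\frac{\dd N_\mu}{\Phi_\mu}.
\]
Suppose that $\|\mu-\p\|_\F\le2\eta$, with $\eta$ small. Then $\Phi_\mu\ge c$, and the integrands have uniformly bounded variation. By integration by parts, the three quantities are Lipschitz in $\mu$ for the norm $\|\cdot\|_\F$, uniformly in $s$ and $\beta$. The third is also Lipschitz in $\beta$.

At $\mu=\p$, the score vanishes at $\beta_0$ and the information is positive definite on the ball $|\beta-\beta_0|\le1$. For small $\eta$, the score of $\mu$ therefore has a zero in this ball, which by concavity is the unique global maximizer. This zero and the corresponding cumulative hazard are Lipschitz in $\mu$. Let $\p_n$ and $\p_n^*$ be the empirical measure and its weighted version, and let $D_n=\|\p_n^*-\p_n\|_\F$. We conclude that, with high probability,
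\begin{equation}\label{eq:lip}
D_n\le\eta\quad\Longrightarrow\quad E_n^*\text{ holds and }Y_n^*\le Kn^{1/2}D_n .
\end{equation}

The same maps are Hadamard differentiable at $\p$. The exchangeable bootstrap theorem and the bootstrap delta method give the classical fact that the conditional law of $Y_n^*$ converges in probability to the law of $Y$. See van der Vaart and Wellner (1996), Theorems 3.6.13 and 3.9.11 and Section 3.9.4, and also Cheng and Huang (2010).

As in Durot and Musta (2019), we use Theorem 2.14.1 of van der Vaart and Wellner (1996). It bounds the $L_p$-norm of the supremum of an empirical process by a constant times the uniform entropy integral times the $L_{2\vee p}$-norm of the envelope. It yields
\begin{equation}\label{eq:Dn}
\E^*[(n^{1/2}D_n)^p]=O_p(1)\quad\text{for all }p .
\end{equation}
For Efron's bootstrap, apply it given the data. For the Bayesian bootstrap, note that
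\[
D_n\lesssim\bar\xi^{-1}\Big(\sup_{g\in\F}\Big|\frac1n\sum_i(\xi_i-1)g(T_i,\Delta_i,Z_i)\Big|+|\bar\xi-1|\Big),
\]
apply it to the vectors $(\xi_i,T_i,\Delta_i,Z_i)$, and use that each moment of $\bar\xi^{-1}$ is bounded for large $n$.

By \eqref{eq:Dn}, $\p^*(D_n>\eta)=O_p(n^{-k})$ for every $k$. By the Cauchy--Schwarz inequality, the event $\{D_n>\eta\}$ contributes $o_p(1)$ to the moments of any variable whose moments grow at most polynomially. Together with \eqref{eq:lip} and \eqref{eq:Dn}, this shows that all the conditional moments in question are $O_p(1)$. They converge by uniform integrability, applied along subsequences.
\end{proof}

\begin{lemma}\label{le:crude}
Consider the Bayesian bootstrap, and let $y$ be interior to $\cZ$. With high probability, $E_n^*$ holds for all positive weights, and there is a variable $U_n\ge1$ such that
\[
\Ls(\tau|y)\le U_n,\qquad|\bs|\le KU_n\log n,\qquad\sum_{i:\,T_i\le t}w_i\Delta_i\ge n/U_n .
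\]
It satisfies $\iota(U_n)\ge cn$, $\p^*(U_n>K)\le e^{-cn}$ and $\E^*[U_n^p]=O_p(1)$ for every $p$.
\end{lemma}

\begin{proof}
Consider the $2d$ balls of radius $r/(2\sqrt d)$ whose centres are obtained by moving $y$ a distance $\pm r$ along a coordinate axis. For small $r$ they lie in the interior of $\cZ$. For every $\beta$, one of them satisfies $\beta'(\cdot-y)\ge c|\beta|$, and the opposite one satisfies $\beta'(\cdot-y)\le-c|\beta|$. Each ball defines two groups of subjects with covariate in it: the survivors, and the failures up to time $t$. Let $n/U_n$ be the smallest total weight of these $4d$ groups.

The survivors in the first ball make every denominator of $\Ls(\tau|y)$ at least $n/U_n$. Comparing them with the failures in the opposite ball gives
\[
Q(\beta)\ge(n/U_n)\,(2c|\beta|-\log U_n)_+ .
\]
So $Q$ is coercive, $E_n^*$ holds, and the bound on $\bs$ follows from \eqref{eq:Q0}.

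With high probability, every group has at least $cn$ members. The total weight of a group of size $k$, divided by $n$, has the Beta$(k,n-k)$ law. Its negative moment of integer order $p<k$ is $\prod_{j=1}^p(n-j)/(k-j)$. It falls below $x$ with the probability that a Binomial$(n-1,x)$ variable is at least $k$. The remaining assertions follow.
\end{proof}

The last lemma produces flat simplices. Write $y=(\tilde y,y_d)$ for points of $\R^d$, and call $y_d$ the height. Let $e_1,\dots,e_d$ be the vertices of a regular simplex in $\{y_d=0\}$, centred at the origin and of norm $1/2$; take $e_1=0$ if $d=1$. For small $\sigma>0$, set
\[
\cB_0=[-2\sigma,2\sigma]^d,\qquad\cB_j=e_j+[-\sigma,\sigma]^d,\quad j=1,\dots,d .
\]
Points $y^j\in\cB_j$, $j=1,\dots,d$, determine the affine function
\[
H(y)=y_d-\sum_{j=1}^d\theta_j(\tilde y)\,y^j_d ,
\]
where the $\theta_j(\tilde y)$ are the barycentric coordinates of $\tilde y$ with respect to $\tilde y^1,\dots,\tilde y^d$. It vanishes at the points $y^j$, and $|H(y)-y_d|\lesssim\sigma(1+|y|)$. We take $\sigma$ so small that all boxes lie in the unit ball and $\theta_j\ge1/(2d)$ on $\cB_0$. Then $|H(y)-y_d|\le\sigma$ on $\cB_0$.

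\begin{lemma}\label{le:flat}
(i) Suppose that $z_d\ge1$ and $|z|\le K_0z_d$, and that $\sigma$ is small enough in terms of $d$ and $K_0$. Then $z_d/2\le H(z)\le2z_d$. Every $y\in\cB_0$ with $H(y)>0$ is interior to the simplex with vertices $z,y^1,\dots,y^d$, and its coordinate at $z$ is $H(y)/H(z)$.

(ii) Suppose that each of $\cB_0,\dots,\cB_d$ receives $k$ random points, all independent, with densities on these boxes between fixed positive constants. If $h\to0$ and $hk^{d+1}\to\infty$, then with probability tending to one we can choose one point $y^j$ from each box so that $h<H(y^0)<2h$.
\end{lemma}

\begin{proof}
(i) The bounds on $H(z)$ follow from $|H(z)-z_d|\lesssim\sigma(1+K_0)z_d$. With $\gamma=H(y)/H(z)\le6\sigma/z_d$, the point $(y-\gamma z)/(1-\gamma)$ lies on $\{H=0\}$ and has norm $O(\sigma)$. Its coordinates $\theta_j$ are therefore positive.

(ii) Let $N$ be the number of successful choices. Given $y^1,\dots,y^d$, a choice succeeds with probability at least $ch$, so $\E N\ge chk^{d+1}$. The quantity $H(y^0)$ is affine in each of the $d+1$ heights, with slope at least $1/(2d)$ in absolute value. Hence, given any proper subset of its points, a choice succeeds with probability at most $Kh$. Counting pairs of choices by the number of points they share gives $\mathrm{Var}\,N\le\E N+Kh^2k^{2d+1}=o((\E N)^2)$.
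\end{proof}

\begin{proof}[Proof of Theorem \ref{th:beta}]
For the Bayesian bootstrap, combine Lemmas \ref{le:local} and \ref{le:crude}. For Efron's bootstrap, nonzero weights lie in $[1,n]$. On $E_n^*$, \eqref{eq:Q0} therefore gives
\begin{equation}\label{eq:basic}
\sum_iw_i\Delta_i\max_{j\in R_i,\,w_j>0}(\bs)'(Z_j-Z_i)\le2n\log n ,
\end{equation}
where all terms are nonnegative. Let $r>0$ be the distance from the origin to the boundary of the convex hull of $\mathcal V$. Then \eqref{eq:basic} implies $r|\bs|\le2n\log n$. The nearest facet contains linearly independent vectors $v_1,\dots,v_d\in\mathcal V$, and $|\det(v_1,\dots,v_d)|\lesssim r$ because $\cZ$ is bounded.

By linear independence, the $d$ pairs of subjects that define these vectors form a graph without cycles. For a fixed such graph, the differences $(v_1,\dots,v_d)$ have a bounded joint density with bounded support. The absolute determinant is the product of the distances from each vector to the span of the preceding ones. Successive integration gives $\E|\det|^{-1/2}\le K$. There are at most $n^{2d}$ graphs, so by Markov's inequality all these determinants exceed $n^{-5d}$ in absolute value, with high probability. Then $|\bs|\le n^{5d+2}$ for every resample, and Lemma \ref{le:local} applies.
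\end{proof}

\begin{proof}[Proof of Theorem \ref{th:efron}]
We show that for all $\epsilon\in(0,\rho)$ and $a\in(1,2)$ there is an $M$ such that, with high probability,
\begin{equation}\label{eq:plateau}
(\rho-\epsilon)^n\le\p^*\big(\Ls(t|z)\ge e^{cn^a}\big)\le\p^*\big(\Ls(t|z)>n^M\big)\le(\rho+\epsilon)^n .
\end{equation}
Note that $\rho=\sup_{|u|=1}\p(G_u)$, where $G_u=\{\Delta=0\}\cap\{T<t\text{ or }u'Z<u'z\}$.

\emph{Lower bound.} Take $u$ with $\p(G_u)>\rho-\epsilon/2$. We may assume that $\{y:u'y<u'z\}$ meets the interior of $\cZ$, since otherwise $-u$ does at least as well. Choose an interior point $y_*$ with $u'y_*<u'z$, and $\eta\in(0,t)$, such that
\[
G=\{\Delta=0\}\cap\{T\le t-\eta\text{ or }u'Z\le u'y_*-\eta\}
\]
has probability greater than $\rho-\epsilon/2$. Use coordinates centred at $y_*$, with last axis along $u$. Choose a fixed unit of length so small that the closed unit ball is interior to $\cZ$ and $z_d\ge1$. Choose $\sigma$ so that Lemma \ref{le:flat}(i) applies, and so that $H(y)\le0$ whenever $y\in\cZ$ and $u'y\le u'y_*-\eta$.

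Assign to $\cB_0$ the failures during $(t-\eta,t)$ with covariate in $\cB_0$. For $j\ge1$, assign to $\cB_j$ the survivors with covariate in $\cB_j$. With high probability each class has at least $cn$ members. Given the class memberships, their covariates are independent with densities bounded above and below. Apply Lemma \ref{le:flat}(ii) with $h=n^{-a}$, using only half of the first class. This gives subjects $0,\dots,d$ with $n^{-a}<H(Z_0)<2n^{-a}$. With high probability, the other half of that class contains a failure $0'$ with $-n^{-1}\log n<H(Z_{0'})<0$.

Let $N=\lceil n^{a-1}\log^3n\rceil$. Consider the resamples that begin with $N$ copies of each of $0,\dots,d$ and one copy of $0'$, in a prescribed order, and whose other draws all fall in $G$. Since $N\log n=o(n)$, their total probability is at least
\[
n^{-(d+1)N-1}\,\p_n(G)^n\ge(\rho-\epsilon)^n .
\]

They all belong to $E_n^*$. Indeed, the segment from $Z_0$ to $Z_{0'}$ crosses $\{H=0\}$ at a point whose coordinates $\theta_j$ are positive. So the origin is a combination, with strictly positive coefficients, of the vectors $Z_j-Z_0$ and $Z_j-Z_{0'}$, $j=1,\dots,d$. These vectors belong to $\mathcal V$ and span $\R^d$.

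In such a resample, the only failures are $0$ and $0'$. Apart from $0$, every drawn subject in their risk sets has $H\le0$. Evaluating $Q$ at $\beta=x\nabla H$ with $x=2n^a\log n$, we find
\[
Q(\beta)\le N\log\Big(1+\frac nNe^{-xn^{-a}}\Big)+\log n+x\big(2n^{-a}+n^{-1}\log n\big)\le N/8
\]
for large $n$. Lemma \ref{le:simplex}, with $\gamma=H(Z_0)/H(z)\lesssim n^{-a}$, gives $\Ls(t|z)\ge e^{-1}2^{(1-\gamma)/\gamma}\ge e^{cn^a}$.

\emph{Upper bound.} Fix a small $\eta>0$, and consider a resample with $\Ls(t|z)>n^M$, where $M>1$. Since $\Lambda_n(t|z)=O_p(1)$, we may assume that it belongs to $E_n^*$. From \eqref{eq:Breslow} we have $\Ls(t|z)\le ne^{K|\bs|}$, so $|\bs|\ge(M-1)K^{-1}\log n$. Let $u=\bs/|\bs|$. No drawn subject has both $T_j\ge t$ and $u'Z_j\ge u'z$, for otherwise every denominator in \eqref{eq:Breslow} would be at least one. Hence all censored draws fall in $G_u$.

Define the nonincreasing function $g(s)=\max\{u'Z_j:w_j>0,\ T_j\ge s\}$, with value $\min_{y\in\cZ}u'y$ if the set is empty. For $M$ large enough, \eqref{eq:basic} gives
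\[
\sum_iw_i\Delta_i\{g(T_i)-u'Z_i\}\le\eta^2n .
\]
So all but at most $\eta n$ draws fall in $G_u\cup\{\Delta=1,\ g(T)-\eta\le u'Z\le g(T)\}$.

Approximate $u$ by a point $u_0$ of a finite $\eta$-net of the sphere. Enclose $g$ in a bracket $[g_-,g_+]$ of $L_1[0,\tau]$-size at most $\eta$; finitely many brackets suffice, because $g$ is monotone and bounded. The preceding set is then contained in
\[
\{\Delta=0;\ T<t\text{ or }u_0'(Z-z)<K\eta\}\cup\{\Delta=1,\ g_-(T)-K\eta\le u_0'Z\le g_+(T)+K\eta\}.
\]
The number $K_\eta$ of such sets does not depend on $n$. Each has probability at most $\rho+K\eta$, since $Z$, and $(T,Z)$ for failures, have bounded densities and supports. With high probability, each has empirical probability at most $\rho+2K\eta<1$. Consequently
\[
\p^*\big(\Ls(t|z)>n^M\big)\le K_\eta\binom n{\lfloor\eta n\rfloor}(\rho+2K\eta)^{(1-\eta)n}\le(\rho+\epsilon)^n
\]
for small $\eta$ and large $n$. This proves \eqref{eq:plateau}.

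\emph{Conclusion.} By monotonicity in time, $n^{-1/2}V_n^*$ differs from $\Ls(t|z)$ by at most $\Lambda_n(t|z)$. Part (i) follows from the lower bound in \eqref{eq:plateau}, since $a\in(1,2)$ is arbitrary.

If $B_n$ is above the threshold, choose $\epsilon$ with $B_n(\rho-\epsilon)^n\to\infty$. By Chebyshev's inequality, with probability tending to one a proportion at least $(\rho-\epsilon)^n/2$ of the resamples satisfies $\Ls(t|z)\ge e^{cn^a}$. Hence $M_n\to\infty$.

If $B_n$ is below the threshold, choose $\epsilon$ with $B_n(\rho+\epsilon)^n\to0$. With probability tending to one, all $B_n$ resamples satisfy $V_n^*\le n^{M+1}$, so $M_n$ is an average of truncated variables. By Lemma \ref{le:local}, their conditional mean tends to $\E[V^p]$ and their conditional variance is $O_p(1)$. Chebyshev's inequality gives $M_n\to\E[V^p]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bayes}]
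Part (i) follows from Lemmas \ref{le:local} and \ref{le:crude}. For (ii), we first find a flat simplex near the boundary of $\cZ$, and then choose the weights.

\emph{The simplex.} Let $\ell$ be an affine function with $\ell(z)=1$ and $\max_\cZ\ell=0$. For small $r$, the cap $\cZ_r=\{y\in\cZ:\ell(y)\ge-r\}$ contains a copy of $\cZ$ scaled by $cr$, and hence a ball of radius $cr$. Put $k=n^{1/(d+2)}$, and choose $r$ so that $\cZ_r$ has volume $k/n$. Then $r\lesssim(k/n)^{1/d}$.

By the theorem of John (1948), there are affine coordinates in which $\cZ_r$ contains the unit ball and lies in the concentric ball of radius $d$. Rotate them so that the last axis is along the gradient of $\ell$. This gradient then has length between $r/(2d)$ and $r/2$, so $z_d$ is of exact order $1/r$. The linear part of the change of coordinates has norm at most $d/(cr)$, so $|z|\lesssim1/r$. Lemma \ref{le:flat}(i) thus applies with a fixed $\sigma$.

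The base $\{y\in\cZ:\ell(y)=-r\}$ has height at most $-1$. For small $\sigma$, $H$ is therefore negative on the base and positive at the point $(0,\dots,0,1)$ of the cap. The segment from this point to any point of $\cZ\setminus\cZ_r$ crosses the base, so $H<0$ on $\cZ\setminus\cZ_r$. The function $\phi=H/H(z)$ is thus negative on $\cZ$ outside the cap, and at most $Kr$ on the cap.

Each box has volume comparable to that of the cap, and $f$ is bounded above and below. With high probability, the cap contains at most $Kk$ subjects, $\cB_0$ contains at least $ck$ failures up to time $t$, and each other box contains at least $ck$ survivors. Let $\omega_n\to\infty$ arbitrarily slowly, and apply Lemma \ref{le:flat}(ii) with $h=\omega_nk^{-d-1}$. We obtain subjects $0,\dots,d$ placed as in Lemma \ref{le:simplex}, with $\gamma=\phi(Z_0)\lesssim rh$. Since $nh=\omega_nk$,
\begin{equation}\label{eq:cost}
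\Theta:=n\gamma+\sum_l\phi(Z_l)_+\lesssim\omega_nrk\lesssim\omega_n\,n^{-1/(d(d+2))}.
\end{equation}

\emph{The weights.} Keep the data fixed, and use the weights $\xi_i$. For large $x$, consider the event
\[
\xi_0,\dots,\xi_d\in[1,2],\qquad\xi_l\le\exp\{-x(\gamma+\phi(Z_l)_+)\}\ \text{ for all other }l .
\]
Its probability is at least $c_ne^{-x\Theta}$. On this event, $\xi_le^{x\phi(Z_l)}\le2$ for all $l\ne0$. In $Q(x\nabla\phi)$, the term of subject $0$ is therefore at most $2ne^{-x\gamma}$. The term of any other failure $l$ is at most
\[
\xi_l\log\frac{2ne^{x\gamma}}{\xi_le^{x\phi(Z_l)}}\le K_nxe^{-x\gamma},
\]
because $\xi_l\le e^{-x\gamma}$ and $v\log(1/v)$ is increasing near zero. By Lemma \ref{le:crude}, $E_n^*$ holds. Lemma \ref{le:simplex} with $\epsilon=K_nxe^{-x\gamma}$ gives
\[
\Ls(t|z)\ge c_n\,x^{-(1-\gamma)/\gamma}e^{x(1-\gamma)} .
\]
Letting $x\to\infty$, we see that $\E^*[\Ls(t|z)^p]=\infty$ whenever $p(1-\gamma)>\Theta$. Since $\gamma\to0$ and $\omega_n$ is arbitrary, the result follows from \eqref{eq:cost}.
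\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weibull}]
Suppose that $\Delta_i=1$ and $j\in R_i\setminus\{i\}$; almost surely, $T_j>T_i$. Call $(i,j)$ \emph{concordant} if $Z_j<Z_i$, and \emph{discordant} if $Z_j>Z_i$. On $E_n^*$, we have $\bs>x$ if and only if
\begin{equation}\label{eq:score}
\sum_{(i,j)}\pi_{ij}\,(Z_i-Z_j)>0,\qquad\pi_{ij}=\frac{w_iw_je^{xZ_j}}{\sum_{l\in R_i}w_le^{xZ_l}} .
\end{equation}
Note that $\pi_{ij}\le w_i$ and $\pi_{ij}\le w_je^{x(Z_j-Z_i)}$. We bound $\kappa_n$ on both sides by minima over concordant pairs, and then find the limit laws of these minima.

\emph{Upper bound.} Let $m$ be the number of failures, and $k_j$ the number of subjects with $Z_l>Z_j$. We claim that
\begin{equation}\label{eq:upper}
\kappa_n\le\overline\kappa_n:=\min_{(i,j)\text{ concordant}}\Big\{(m+k_j)(Z_i-Z_j)+\sum_{l\in R_i}(Z_l-Z_j)_+\Big\}.
\end{equation}
Fix a concordant pair $(i,j)$ and a number $\zeta>Z_i-Z_j$. Using the weights $\xi$, consider the event that $\xi_i,\xi_j\in[1,2]$ and $\xi_l\le e^{-xa_l}$ for all other $l$, where
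\[
a_l=\zeta\,\1_{\{\Delta_l=1\text{ or }Z_l>Z_j\}}+\1_{\{l\in R_i\}}(Z_l-Z_j)_+ .
\]
Its probability is at least $c_n\exp(-x\sum_la_l)$. On it, $\pi_{ij}\ge e^{-x(Z_i-Z_j)}/(2n)$. Let $(k,l)$ be discordant. If $k\notin\{i,j\}$, then $\pi_{kl}\le\xi_k\le e^{-x\zeta}$. If $k\in\{i,j\}$, then $l\in R_i\setminus\{i,j\}$ and $Z_l>Z_k\ge Z_j$, so again $\pi_{kl}\le\xi_le^{x(Z_l-Z_k)}\le e^{-x\zeta}$. Hence \eqref{eq:score} holds for large $x$, and $\kappa_n\le\sum_la_l$. Letting $\zeta\downarrow Z_i-Z_j$ proves \eqref{eq:upper}.

\emph{Lower bound.} Fix $\eta>0$ so small that $q_\eta:=\p(\Delta=1,Z<b-2\eta)>\p(Z\ge b-2\eta)$. Let $m_\eta$ count the failures with $Z<b-2\eta$, and $n_\eta$ the survivors with $Z>b-\eta$. With high probability, at most $m_\eta$ subjects have $Z\ge b-2\eta$, and all covariates are at least $n^{-3}$ apart. Define
\begin{equation}\label{eq:lower}
\underline\kappa_n=\eta n_\eta\wedge\min_{(i,j)\text{ concordant}}\Big\{m_\eta(Z_i-Z_j)+\sum_{l\in R_i,\ Z_l\ge b-2\eta}(Z_l-Z_i)_+\Big\}.
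\end{equation}
Normalize the weights to sum to one. We claim that
\begin{equation}\label{eq:product}
\bs>x>0\quad\Longrightarrow\quad\prod_lw_l\le n^{7n}e^{-x\underline\kappa_n}.
\end{equation}
This is clear if all the $n_\eta$ survivors have weight at most $e^{-x\eta}$. Assume therefore that one of them has a larger weight, so that it satisfies $w_le^{xZ_l}>e^{x(b-2\eta)}$.

Let $(i,j)$ maximize $\pi_{ij}$ over the concordant pairs, and write $\pi_{ij}=e^{-x\zeta}$. Then $\zeta\ge Z_i-Z_j$. For $l\in R_i$ we have $\pi_{ij}\le e^{x(Z_j-Z_l)}/w_l$, and so
\[
w_l\le\exp\{-x(Z_l-Z_j-\zeta)_+\}.
\]
Next, let $k$ be a failure with $Z_k<b-2\eta$, and let $l$ maximize $w_le^{xZ_l}$ over $R_k$. By our assumption, $Z_l>b-2\eta$. Thus $(k,l)$ is discordant, and $\pi_{kl}\ge w_k/n$. By \eqref{eq:score}, $n^{-3}\pi_{kl}\le Kn^2e^{-x\zeta}$, whence $w_k\le n^7e^{-x\zeta}$. Multiplying these bounds over two disjoint sets of subjects gives
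\[
\prod_lw_l\le n^{7n}\exp\Big[-x\Big\{m_\eta\zeta+\sum_{l\in R_i,\ Z_l\ge b-2\eta}(Z_l-Z_j-\zeta)_+\Big\}\Big].
\]
The sum has at most $m_\eta$ terms, so the expression in braces is nondecreasing in $\zeta$. Replacing $\zeta$ by $Z_i-Z_j$ proves \eqref{eq:product}. By Markov's inequality and Dirichlet's integral for $\E^*\prod_lw_l^{-\theta}$, we get
\begin{equation}\label{eq:tail}
\p^*(\bs>x)\le n^{7n}\,\frac{\Gamma(n)\Gamma(1-\theta)^n}{\Gamma(n-n\theta)}\,e^{-\theta x\underline\kappa_n},\qquad0<\theta<1 .
\end{equation}
In particular, $\kappa_n\ge\underline\kappa_n$.

\emph{The limit law.} Let $r_n=n^{-2/(3\nu)}$ and $\psi_n=nr_n^{\nu+1}=n^{(\nu-2)/(3\nu)}$, and put $A(s)=f_0S_b(s)/(\nu(\nu+1))$. For $s\le\tau$ and $v\ge0$,
\begin{equation}\label{eq:lln}
\psi_n^{-1}\sum_l\1_{\{T_l\ge s\}}(Z_l-b+r_nv)_+\to A(s)v^{\nu+1}\quad\text{in probability}.
\end{equation}
Indeed, the mean converges and the variance is $O(1/(nr_n^\nu))=O(n^{-1/3})$. The same argument applies with $T_l>s$ and the right limit of $A$. By monotonicity in $s$ and $v$, the convergence is uniform for $s\le\tau$ and bounded $v$.

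To a concordant pair attach
\[
v=\frac{b-Z_i}{r_n},\qquad g=\frac{Z_i-Z_j}{r_n^{\nu+1}},\qquad J=qg+A(T_i)v^{\nu+1}.
\]
Uniformly over the pairs with $v,g\le v_0$, we have $k_j=O_p(n^{1/3})$. By \eqref{eq:lln}, the expression in braces in \eqref{eq:upper} is then $\psi_n\{J+o_p(1)\}$. The same holds in \eqref{eq:lower}, with $q_\eta$ in place of $q$. For all other pairs, both expressions are at least
\[
\psi_n\big\{\min(q_\eta v_0,\,A(\tau)v_0^{\nu+1})-o_p(1)\big\},
\]
because every risk set contains the survivors. This bound can be made an arbitrarily large multiple of $\psi_n$. Also $n_\eta/\psi_n\to\infty$ in probability. It remains to find the limit law of $\min J$.

Let $N_n$ be the number of concordant pairs with $J\le y$. These pairs have bounded $(v,g)$, and $n^2r_n^{3\nu}=1$. A change of variables and dominated convergence give
\[
\E N_n\to\frac{f_0^2}q\int_0^\tau S_b(s)\int_0^\infty v^{2\nu-2}\big(y-A(s)v^{\nu+1}\big)_+\,\dd v\,\dd F_b(s).
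\]
The inner integral equals $\frac{\nu+1}{3\nu(2\nu-1)}\,y\,(y/A(s))^{(2\nu-1)/(\nu+1)}$, so the limit is $\chi y^{3\nu/(\nu+1)}$.

We can write $N_n=\sum_{i<j}I_{ij}$, where $I_{ij}$ is a symmetric indicator function of observations $i$ and $j$. By Silverman and Brown (1978), such a sum is asymptotically Poisson if its mean converges and $n^3\E[I_{12}I_{13}]\to0$. Here $I_{12}I_{13}=1$ requires $Z_1$ to be within $Kr_n$ of $b$, and $Z_2,Z_3$ to be within $Kr_n^{\nu+1}$ of $Z_1$. Hence
\[
n^3\E[I_{12}I_{13}]\lesssim n^3r_n^\nu(r_n^{2\nu})^2=n^{-1/3}.
\]
It follows that \eqref{eq:weibull} holds for $\overline\kappa_n$, and for $\underline\kappa_n$ with $\chi q/q_\eta$ in place of $\chi$. Letting $\eta\downarrow0$ proves it for $\kappa_n$.

\emph{The Breslow estimator.} Let $z>b$ and $\alpha_n=\iota(\Ls(t|z))$, and let $y$ be interior to $\cZ$. By \eqref{eq:Breslow} and Lemma \ref{le:crude},
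\begin{equation}\label{eq:compare}
\Ls(t|z)\le U_ne^{\bs(z-y)},\qquad e^{\bs(z-b)}\le1+U_n\Ls(t|z).
\end{equation}
For the second bound, note that if $\bs\ge0$ and the weights sum to $n$, every denominator in \eqref{eq:Breslow} is at most $ne^{-\bs(z-b)}$. H\"older's inequality gives $1/\iota(Y_1Y_2)\le1/\iota(Y_1)+1/\iota(Y_2)$. Therefore, with high probability,
\[
\frac{z-b}{\kappa_n}-\frac1{cn}\le\frac1{\alpha_n}\le\frac{z-y}{\kappa_n}+\frac1{cn},
\]
where $c$ depends on $y$. Since $\kappa_n=o_p(n)$ and $y$ can be taken arbitrarily close to $b$, we obtain $(z-b)\alpha_n/\kappa_n\to1$.

Finally, let $\nu>2$. For some $\delta>0$ we have $\underline\kappa_n\ge n^{2\delta}$ with high probability. Then \eqref{eq:tail} with $\theta=1/2$ gives $\p^*(\bs>x)\le\exp(-xn^{2\delta}/4)$ for all $x\ge n^{1-\delta}$. By Lemma \ref{le:crude}, also $\p^*(\bs>K\log n)\le e^{-cn}$. Hence, for every $p$,
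\[
\E^*\big[e^{p\bs}\big]\le n^{Kp}+e^{pn^{1-\delta}-cn}+o(1).
\]
By the first bound in \eqref{eq:compare} and the Cauchy--Schwarz inequality, the moments of $V_n^*$ grow at most polynomially. Lemma \ref{le:local} completes the proof.
\end{proof}

\noindent BIBLIOGRAPHY

\noindent Andersen, P. K. and Gill, R. D. (1982), Cox's regression model for counting processes: a large sample study. {\it Ann. Statist.}, {\bf 10}, 1100--1120.

\noindent Cheng, G. (2015), Moment consistency of the exchangeably weighted bootstrap for semiparametric M-estimation. {\it Scand. J. Stat.}, {\bf 42}, 665--684.

\noindent Cheng, G. and Huang, J. Z. (2010), Bootstrap consistency for general semiparametric M-estimation. {\it Ann. Statist.}, {\bf 38}, 2884--2915.

\noindent Cox, D. R. (1972), Regression models and life-tables. {\it J. Roy. Statist. Soc. Ser. B}, {\bf 34}, 187--220.

\noindent Durot, C. and Musta, E. (2019), Results on standard estimators in the Cox model. arXiv:1908.07456.

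\noindent Efron, B. (1979), Bootstrap methods: another look at the jackknife. {\it Ann. Statist.}, {\bf 7}, 1--26.

\noindent Ghosh, M., Parr, W. C., Singh, K. and Babu, G. J. (1984), A note on bootstrapping the sample median. {\it Ann. Statist.}, {\bf 12}, 1130--1135.

\noindent Hahn, J. and Liao, Z. (2021), Bootstrap standard error estimates and inference. {\it Econometrica}, {\bf 89}, 1963--1977.

\noindent Jacobsen, M. (1989), Existence and unicity of MLEs in discrete exponential family distributions. {\it Scand. J. Stat.}, {\bf 16}, 335--349.

\noindent John, F. (1948), Extremum problems with inequalities as subsidiary conditions. In {\it Studies and Essays Presented to R. Courant}, Interscience, New York, 187--204.

\noindent Kato, K. (2011), A note on moment convergence of bootstrap M-estimators. {\it Statist. Decisions}, {\bf 28}, 51--61.

\noindent Loughin, T. M. (1998), On the bootstrap and monotone likelihood in the Cox proportional hazards regression model. {\it Lifetime Data Anal.}, {\bf 4}, 393--403.

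\noindent Nishiyama, Y. (2010), Moment convergence of M-estimators. {\it Stat. Neerl.}, {\bf 64}, 505--507.

\noindent Rubin, D. B. (1981), The Bayesian bootstrap. {\it Ann. Statist.}, {\bf 9}, 130--134.

\noindent Schemet, L. and Friedrich-Welz, S. (2026), Wild bootstrap and Efron's bootstrap for debiased Cox regression. arXiv:2608.24230.

\noindent Shao, J. (1992), Bootstrap variance estimators with truncation. {\it Statist. Probab. Lett.}, {\bf 15}, 95--101.

\noindent Silverman, B. and Brown, T. (1978), Short distances, flat triangles and Poisson limits. {\it J. Appl. Probab.}, {\bf 15}, 815--825.

\noindent Tukey, J. W. (1975), Mathematics and the picturing of data. In {\it Proceedings of the International Congress of Mathematicians}, Vol. 2, 523--531.

\noindent van der Vaart, A. W. and Wellner, J. A. (1996), {\it Weak Convergence and Empirical Processes}. Springer-Verlag, New York.

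\end{document}
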